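# Fundamental Limits of Low-Rank Estimation in Arbitrarily Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mutual information and the minimum mean-squared error (MMSE) for spiked matrices and tensors observed in Gaussian noise whose covariance is arbitrary, apart from a lower bound on its eigenvalues. The answer is a replica formula over $n\times n$ overlap matrices, with an explicit finite-sample error. It covers every fixed order and rank, and a class of priors that includes product measures and Lipschitz generative models. In the matrix case, we give a spectral estimator that achieves weak recovery as soon as the top eigenvalue of a completely positive map, built from the noise precision, exceeds one. For Gaussian signals no estimator succeeds below this threshold. As an application, we find the threshold and the MMSE for principal component analysis when each sample is seen through its own linear transformation.

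## 1 Introduction

Spiked matrices and tensors are standard models for learning latent factors from noisy data [3, 16]. When the noise entries are independent Gaussians of equal variance, their information-theoretic limits are well understood: the mutual information and the MMSE are given by a scalar variational problem known as the replica formula [7, 8, 18, 19].

Noise in applications is often correlated, and the effect of this dependence on the limits of estimation has been studied for one covariance structure at a time. Formulas are known for independent entries with a variance profile [9, 15], for couplings that act on a small number of columns of the signal and treat all rows alike [10, 24], and for a covariance that is a single Kronecker product [28]. A parallel line of work treats rotationally invariant ensembles, which are generally non-Gaussian [6, 11]. Optimal spectral methods have been developed for block, Kronecker and multi-view structures [5, 14, 20, 21, 27, 28]. To our knowledge, the problem has remained open for a general Gaussian covariance. Examples include sums of several Kronecker products, and independent samples with different, non-commuting noise covariances.

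In this work we solve the problem for every covariance whose eigenvalues are bounded away from zero. Theorem 1 gives the mutual information, Corollary 1 gives the MMSE, and Theorems 2 and 3 give closed forms and the weak recovery threshold for matrices.

The main difficulty is that the likelihood no longer depends on the signal through a low-dimensional overlap. We show instead that, away from jumps of the MMSE, the posterior mean is close to a Lipschitz function of the data, and that the moments of such a function obey an approximate Wick rule. We combine this with adaptive interpolation [8], using order-preserving paths as in [24] and joint concavity as in [10]. The description of the signal-to-noise ratio by a completely positive map, whose spectrum governs the stability of state evolution, is due to [26].

### 1.1 The observation model

Let $\Theta\in\mathbb R^n$ be a random vector with $|\mathbb E\Theta|=O(\sqrt n)$, and suppose that we observe

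$$T=n^{-(p-1)/2}\,\Theta^{\otimes p}+N. \tag{1}$$

The noise $N$ is an independent centered Gaussian element of the space of order-$p$ tensors, or of its symmetric subspace. Its covariance operator is known and has all eigenvalues at least $c>0$.

Put $X=\Theta-\mathbb E\Theta$. Whitening the noise, expanding the tensor power and dropping the constant term brings (1) to the form

$$Y=b(X)+W,\qquad b(x)=\sum_{j=1}^p\frac1{\sqrt{j!}}\,L_j\,x^{\otimes j},\qquad W\sim\mathsf N(0,\mathrm{Id}_K). \tag{2}$$

Each $L_j:(\mathbb R^n)^{\otimes j}\to\mathbb R^K$ is linear, is invariant under permutations of the tensor factors, and has operator norm $O(n^{-(j-1)/2})$.

We work with (2) for arbitrary such maps and arbitrary $K$. This includes rectangular signals of any fixed rank $r$. Indeed, if $\Theta$ stacks all the factors, the signal is the image of $\Theta^{\otimes p}$ under a linear map of norm $\sqrt r$. It also includes multiple views, mixed orders and missing entries.

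### 1.2 Definitions and notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a random vector, $\|U\|_{L^q}=(\mathbb E|U|^q)^{1/q}$. Symmetric matrices carry the Loewner order $\preceq$ and the trace inner product. We write $U\in\mathsf{PI}(\gamma)$ if the Poincaré inequality $\operatorname{Var}g(U)\le\gamma\,\mathbb E|\nabla g(U)|^2$ holds for all $C^1$ functions $g$ with bounded gradient.

For a random vector $\Xi$, a matrix $S\succeq0$ and an independent standard Gaussian vector $Z$, let

$$I_\Xi(S)=I(\Xi;S^{1/2}\Xi+Z),\qquad M_\Xi(S)=\mathbb E\operatorname{Cov}(\Xi\mid S^{1/2}\Xi+Z).$$

We set $\Sigma=\mathbb EXX^\top$ and call $\psi(R)=\Sigma-M_X(R)$ the *overlap function*. The standard facts that we use are stated in Appendix C.

## 2 Fundamental limits

### 2.1 The mutual information

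We make two assumptions, with parameters $\kappa\ge1$, $\Gamma\ge1$ and $\eta\in[0,1]$.

**(A1)** For $1\le j\le p$, we have $\|L_j\|_{\rm op}\le\kappa\,n^{-(j-1)/2}$.

**(A2)** The signal is centered, and it can be coupled with a vector $X'\in\mathsf{PI}(\Gamma)$ such that $|X'|\le\kappa\sqrt n$ and $\|X-X'\|_{L^{4p}}\le\eta\sqrt n$.

Throughout, $C$ denotes a constant that depends only on $p$ and $\kappa$. Our errors are measured by

$$\epsilon_n=\eta^{1/6}+(\Gamma^2/n)^{1/20}.$$

A sequence of priors is *admissible* if (A2) holds with $\kappa$ fixed and $\epsilon_n\to0$.

**Lemma 1.** *The following priors are admissible.*

(a) *Centered priors with a bounded Poincaré constant. For these, $\epsilon_n=O(n^{-1/20})$.*

(b) *Priors $X=g(\omega)-\mathbb Eg(\omega)$, where $g$ has a bounded Lipschitz constant and $\omega$ consists of $O(n)$ independent blocks, each drawn from one of finitely many fixed laws with finite moments of order $4p$.*

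*Proof.* See Appendix C. ∎

Part (b) includes discrete and sparse i.i.d. priors, as well as their images under Lipschitz neural networks with arbitrary weights.

The channel enters our formula through the polynomials

$$\mathcal H(V)=\sum_{j=1}^pL_jV^{\otimes j}L_j^\top,\qquad H(V)=\operatorname{tr}\mathcal H(V),$$

defined on symmetric $n\times n$ matrices. The potential and its value are

$$\Phi(V,R)=I_X(R)-\tfrac12\langle R,\Sigma-V\rangle+\tfrac12\big(H(\Sigma)-H(V)\big),\qquad \mathcal I=\min_{0\preceq V\preceq\Sigma}\ \sup_{R\succeq0}\ \Phi(V,R). \tag{3}$$

The minimum exists because the supremum is lower semicontinuous in $V$.

**Theorem 1.** *Under (A1) and (A2),*

$$\big|I(X;Y)-\mathcal I\big|\le C\,n\,\epsilon_n .$$

*Proof.* The proof is given in Appendix A. ∎

**Remark 1.** For a symmetric matrix in white noise at signal-to-noise ratio $s$, we have $H(V)=\frac s{2n}\big((\operatorname{tr}V)^2+\operatorname{tr}V^2\big)$. For an i.i.d. prior, $\Phi/n$ restricted to multiples of the identity is then the usual scalar potential, up to $O(1/n)$. In general the $n$-dimensional function $I_X$ cannot be avoided, since $I(X;Y)=I_X(L_1^\top L_1)$ when $p=1$.

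**Remark 2.** Assumption (A1) cannot be replaced by a bound on $\nabla H$. Take $b(x)=(x_i^2)_{i\le n}$ and $X$ uniform on $\{\pm1\}^n$. Then $I(X;Y)=0$. However, $H(V)=2\sum_iV_{ii}^2$, so $\Phi(V,2\,\mathrm{Id})\ge I_X(2\,\mathrm{Id})$ for all feasible $V$, and $\mathcal I$ is of order $n$.

### 2.2 Fixed points and the MMSE

Although $H$ need not be convex, the formula has the form predicted by the replica method.

**Proposition 1.** *The value $\mathcal I$ is the minimum of $\Phi(V,\nabla H(V))$ over the solutions $V\succeq0$ of*

$$V=\psi(\nabla H(V)). \tag{4}$$

*Every solution that attains this minimum is a minimizer in (3).*

*Proof.* Let $\Psi(V)=\sup_{R\succeq0}\{I_X(R)-\frac12\langle R,\Sigma-V\rangle\}$, which is convex in $V$. The expression in braces is concave in $R$, with gradient $\frac12(V-\psi(R))$. So if $V=\psi(R)$, the supremum is attained at $R$. It remains to find a minimizer of $\Psi-\frac12H$ that solves (4).

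Take a minimizer $V$ of largest trace. Put $R=\nabla H(V)$, which is positive semidefinite by (A.1) below, and put $V'=\psi(R)$. Optimality along the segment from $V$ to $V'$ and convexity of $\Psi$ give

$$\Psi(V)\le\Psi(V')-\tfrac12\langle R,V'-V\rangle=I_X(R)-\tfrac12\langle R,\Sigma-V\rangle .$$

Thus $R$ attains the supremum that defines $\Psi(V)$. The first-order conditions give $V\preceq V'$ and $\langle R,V'-V\rangle=0$. Hence $\Psi(V')=\Psi(V)$ and $H(V')\ge H(V)$, so $V'$ is also a minimizer. Maximality of the trace forces $V'=V$. ∎

For $s>0$, let $M(s)=M_{b(X)}(s\,\mathrm{Id})$ be the MMSE matrix for estimating $b(X)$ from $\sqrt s\,b(X)+W$. Let $V_s$ be any minimizer in (3) with $H$ replaced by $sH$, and put $\Delta_s=\mathcal H(\Sigma)-\mathcal H(V_s)$.

**Corollary 1.** *Assume (A1) and (A2). For $0<h<s\le2$ and every $K\times K$ matrix $0\preceq A\preceq\mathrm{Id}$,*

$$\langle A,M(s+h)\rangle-\frac{Cn\epsilon_n}h\ \le\ \langle A,\Delta_s\rangle\ \le\ \langle A,M(s-h)\rangle+\frac{Cn\epsilon_n}h. \tag{5}$$

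*Consequently, $\|M(s)-\Delta_s\|_1\le Cn\epsilon_n^{1/4}$ for all $s\in(0,2]$ outside a set of Lebesgue measure at most $C\epsilon_n^{1/4}$.*

*Proof.* Apply Theorem 1 to $\sqrt s\,b$ and to $(s\,\mathrm{Id}\pm hA)^{1/2}b$, and use $V_s$ as a test point in the latter two formulas. This gives

$$I_{b(X)}(s\,\mathrm{Id}\pm hA)-I_{b(X)}(s\,\mathrm{Id})\le\pm\tfrac h2\langle A,\Delta_s\rangle+Cn\epsilon_n .$$

By Lemma 4, the left side is at least $\pm\frac h2\langle A,M(s\pm h)\rangle$. This proves (5).

Next, take $A$ to be the projections onto the positive and negative eigenspaces of $\Delta_s-M(s)$. Adding the two bounds gives

$$\|M(s)-\Delta_s\|_1\le\operatorname{tr}M(s-h)-\operatorname{tr}M(s+h)+Cn\epsilon_n/h .$$

The difference of traces integrates to at most $Chn$ over $s\in(h,2]$. Choose $h=\sqrt{\epsilon_n}$ and apply Markov's inequality. ∎

If the noise covariance in (1) is also bounded above, a suitable $A$ undoes the whitening. The corollary then gives the ordinary Frobenius MMSE of $\Theta^{\otimes p}$. Exceptional values of $s$ must be allowed, because first-order phase transitions occur already in white noise [18].

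## 3 Weak recovery in the matrix case

We now consider a centered spike with $p=2$. Then $b_k(x)=\frac12x^\top B_kx$ for symmetric matrices $B_1,\dots,B_K$, and (A1) reads

$$\sum_k\langle B_k,A\rangle^2\le\frac\nu n\|A\|_F^2\quad\text{for all }A\in\mathbb R^{n\times n},\qquad\nu=2\kappa^2. \tag{6}$$

We assume that $\Sigma=\mathrm{Id}$. Replacing $B_k$ by $\Sigma^{1/2}B_k\Sigma^{1/2}$ achieves this whenever $\Sigma$ and $\Sigma^{-1}$ are bounded, or when $X$ is Gaussian and $\Sigma$ is bounded. We have

$$H(V)=\tfrac12\langle V,\mathcal T(V)\rangle,\qquad\mathcal T(V)=\sum_kB_kVB_k .$$

The map $\mathcal T$ is self-adjoint and completely positive, and in particular it preserves the Loewner order. Let $\rho$ be its largest eigenvalue on symmetric matrices.

### 3.1 MMSE for a Gaussian signal

For $X\sim\mathsf N(0,\mathrm{Id})$ we have $\psi(R)=R(\mathrm{Id}+R)^{-1}$. The recursion

$$Q\ \mapsto\ s\mathcal T(Q)\big(\mathrm{Id}+s\mathcal T(Q)\big)^{-1} \tag{7}$$

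preserves order. Started at $\mathrm{Id}$, it therefore decreases to its largest fixed point $Q_s$, and $Q_s$ is nondecreasing in $s$. Define

$$g(q)=-\tfrac12\log(1-q)-\frac q2-\frac{q^2}{4(1-q)}=-\sum_{k\ge3}\Big(\frac14-\frac1{2k}\Big)q^k .$$

**Theorem 2.** *Assume (6) and $X\sim\mathsf N(0,\mathrm{Id})$. Then*

$$\big|I(X;Y)-\tfrac12H(\mathrm{Id})-\operatorname{tr}g(Q_1)\big|\le Cn^{19/20},\qquad\big\|M(1)-\mathcal H(\mathrm{Id})+\mathcal H(Q_1)\big\|_1\le Cn^{79/80}.$$

*Proof.* Here $I_X(R)=\frac12\log\det(\mathrm{Id}+R)$. At a fixed point $Q$ of (7), we have $s\mathcal T(Q)=Q(\mathrm{Id}-Q)^{-1}$, and the potential in Proposition 1 equals $\frac s2H(\mathrm{Id})+\operatorname{tr}g(Q)$. Since $g$ is decreasing, $Q_s$ is a minimizer. The first claim follows from Theorem 1 and Lemma 1(a).

By (3), the function $s\mapsto\operatorname{tr}g(Q_s)$ is $Cn$-Lipschitz. Also, $g(q)-g(q')\ge(q'-q)^3/12$ for $0\le q\le q'<1$. Applying this to the ordered eigenvalues and using Jensen's inequality gives

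$$\|Q_{s'}-Q_s\|_1=\operatorname{tr}(Q_{s'}-Q_s)\le Cn(s'-s)^{1/3}\qquad(s<s').$$

By (A.1), it follows that $H(Q_{1+h})-H(Q_{1-h})\le Cnh^{1/3}$. Now use (5) at $s=1\pm h$ and the fact that $\mathcal H$ preserves order. The trace norm in the second claim is then at most $Cn(h^{1/3}+\epsilon_n/h)$. Take $h=\epsilon_n^{3/4}$. ∎

### 3.2 The recovery threshold

An estimator $\hat b(Y)$ achieves *weak recovery* if $\mathbb E|b(X)-\hat b(Y)|^2\le\mathbb E|b(X)|^2-cn$ for some $c>0$ and all large $n$. By (6), $|\mathbb Eb(X)|^2=O(1)$, so this is impossible without using the data.

Splitting a symmetric matrix $A$ into its positive and negative parts shows that $\langle A,\mathcal T(A)\rangle\le\langle|A|,\mathcal T(|A|)\rangle$. The absolute value of a top eigenmatrix is therefore again a top eigenmatrix. Fix $F\succeq0$ with $\mathcal T(F)=\rho F$ and $\|F\|_{\rm op}=1$. Let $\hat u$ be a leading unit eigenvector of

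$$\widehat Y=\sum_kY_kB_k-\mathcal T(\mathrm{Id})+(\sqrt\rho-1)^2F. \tag{8}$$

The first two terms extend the matrix proposed in [21] for block variance profiles. The third lets us dispense with any irreducibility assumption on $\mathcal T$. Computing $\hat u$ requires two eigenvalue problems of polynomial size.

**Theorem 3.** *Assume (6), and let the priors be admissible with $\Sigma=\mathrm{Id}$.*

(a) *If $\liminf\rho>1$, then*

$$\frac1n\big\langle b(\sqrt n\,\hat u),b(X)\big\rangle\ge\frac{\rho(\rho-1)(\sqrt\rho-1)^2}{2\nu^2}-o_P(1),$$

*and a constant multiple of $b(\sqrt n\,\hat u)$ achieves weak recovery.*

(b) *If $\limsup\rho\le1$ and $X$ is Gaussian, then no estimator achieves weak recovery.*

*Proof.* Part (a) is proved in Appendix B. For (b), the fixed point $Q=Q_1$ satisfies

$$\rho\operatorname{tr}Q^2\ge\langle Q,\mathcal T(Q)\rangle=\operatorname{tr}Q^2(\mathrm{Id}-Q)^{-1}\ge\operatorname{tr}Q^2+n^{-1/2}(\operatorname{tr}Q^2)^{3/2}.$$

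Hence $\operatorname{tr}Q^2\le(\rho-1)_+^2n$, and $H(Q)=o(n)$. Theorem 2 and (A.5) then give $\operatorname{tr}M(1)=\mathbb E|b(X)|^2-o(n)$. ∎

## 4 The linearly transformed spiked model

Suppose that each of $m$ samples is observed through its own known matrix $A_i$:

$$Y_i=d^{-1/2}\,u_iA_iv+W_i,\qquad i=1,\dots,m. \tag{9}$$

Here $v\in\mathbb R^d$ is the principal component, $u\in\mathbb R^m$ contains the scores, and the $W_i$ are independent standard Gaussian vectors. The model describes sample-dependent noise covariances, blurs and projections, as in cryo-electron microscopy. Put $\Omega_i=A_i^\top A_i$. Spectral methods were analyzed in [13] for diagonal $\Omega_i$. We do not require these matrices to commute.

**Corollary 2.** *Suppose that $m\asymp d$, that $\max_i\|\Omega_i\|_{\rm op}=O(1)$, and that $X=(u,v)$ is admissible with identity covariance. Then Theorem 3 holds for (9) with*

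$$\rho=\frac1d\,\lambda_{\max}\Big(\big[\operatorname{tr}\Omega_i\Omega_j\big]_{i,j\le m}\Big)^{1/2}.$$

*If in addition $X$ is Gaussian and $\Omega_i\succeq c\,\mathrm{Id}$ for a fixed $c>0$, then*

$$\frac1{md}\,\mathbb E\big\|uv^\top-\mathbb E[uv^\top\mid Y]\big\|_F^2=1-\frac{\sum_iq_i}m\cdot\frac{\operatorname{tr}Q}d+o(1),$$

*where $(q,Q)$ is the largest solution with $q_i\ge0$ and $Q\succeq0$ of*

$$q_i=\frac{\langle\Omega_i,Q\rangle}{d+\langle\Omega_i,Q\rangle},\qquad Q=\mathrm{Id}-\Big(\mathrm{Id}+\frac1d\sum_iq_i\Omega_i\Big)^{-1}.$$

*Proof.* Condition (6) holds with $\nu/n=2\max_i\|\Omega_i\|_{\rm op}/d$. On block-diagonal matrices,

$$\mathcal T(V^u\oplus V^v)=\frac1d\operatorname{diag}\big(\langle\Omega_i,V^v\rangle\big)_{i\le m}\ \oplus\ \frac1d\sum_iV^u_{ii}\Omega_i .$$

The top eigenvalue of this map is the stated $\rho$. On the off-diagonal block, $\mathcal T$ multiplies row $i$ by $\Omega_i/d$, and $\|\Omega_i\|_{\rm op}/d\le\rho$. This proves the first claim.

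Recursion (7), started at the identity, stays of the form $\operatorname{diag}(q)\oplus Q$, which gives the fixed-point equations. For the MMSE, pair the second bound of Theorem 2 with the bounded matrix $\bigoplus_iA_i\Omega_i^{-2}A_i^\top$. This has the effect of replacing each $\Omega_i$ by $\mathrm{Id}$ in both the loss and $H$. ∎

For $\Omega_i=\theta\,\mathrm{Id}$ we recover the classical threshold $\theta^2m/d=1$ of [3].

## 5 Conclusion and discussion

We have shown that a replica formula describes low-rank estimation under every Gaussian noise covariance that is bounded below. The covariance enters only through the polynomial $H$, and the prior enters only through a linear Gaussian channel. For matrices with Gaussian factors, the MMSE comes from a monotone matrix recursion, and a spectral method attains the information-theoretic threshold for weak recovery.

Several questions remain. We have not shown that an efficient estimator attains the MMSE above the threshold. For non-Gaussian priors, recovery can be possible when $\rho<1$, and we prove no computational lower bound in that regime. We have also assumed that the covariance is known, and we have not optimized the exponents in our error bounds.

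## Appendix A. Proof of Theorem 1

### A.1 An approximate Wick rule

We begin with elementary estimates. For $A,V\succeq0$,

$$\langle\nabla H(V),A\rangle=\sum_jj\,\langle L_j^\top L_j,\,A\otimes V^{\otimes(j-1)}\rangle .$$

Tensor products of positive semidefinite matrices preserve order. So (A1) gives, for $0\preceq V\preceq V'$ with $\operatorname{tr}V'\le Cn$,

$$0\preceq\nabla H(V)\preceq\nabla H(V')\preceq C\,\mathrm{Id}. \tag{A.1}$$

In particular, $H$ is $C$-Lipschitz in trace norm on such matrices.

Call a random vector *tame* if it is within $\eta\sqrt n$, in $L^{4p}$, of a vector bounded by $2\kappa\sqrt n$. The signal and all its conditional expectations are tame. By (A1),

$$|b(x)-b(y)|\le C|x-y|\big(1+(|x|+|y|)/\sqrt n\big)^{p-1}.$$

Passing through the bounded approximations, we find that tame vectors $U,U'$ satisfy

$$\|b(U)\|_{L^2}\le C\sqrt n,\qquad\|b(U)-b(U')\|_{L^2}\le C\big(\|U-U'\|_{L^2}+\eta\sqrt n\big). \tag{A.2}$$

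Define $\mathcal D(U)=\mathbb E|b(U)|^2-H(\mathbb EUU^\top)$. By (A.1) and (A.2), tame vectors satisfy

$$|\mathcal D(U)-\mathcal D(U')|\le C\big(\sqrt n\,\|U-U'\|_{L^2}+\eta n\big). \tag{A.3}$$

**Lemma 2.** *If $U$ is centered, $|U|\le2\kappa\sqrt n$, and $U\in\mathsf{PI}(\gamma)$ with $\gamma\ge1$, then $|\mathcal D(U)|\le C\gamma\sqrt n$.*

*Proof.* Put $V=\mathbb EUU^\top$. For a polynomial vector field $f$, the Poincaré inequality gives

$$|\mathbb E\langle U,f(U)\rangle|^2\le\gamma\operatorname{tr}V\cdot\mathbb E\|\nabla f(U)\|_F^2 .$$

As in [2], the Riesz representation theorem yields a random matrix $\tau$ with

$$\mathbb E\langle U,f(U)\rangle=\mathbb E\langle\tau,\nabla f(U)\rangle,\qquad\mathbb E\|\tau\|_F^2\le C\gamma n .$$

Taking $f$ linear shows that $\mathbb E\tau=V$.

Let $0\le k\le j\le p$. Let $A:(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes j}$ be permutation invariant on both sides, with $\|A\|_{\rm op}\le Cn^{1-(j+k)/2}$. We prove by induction on $k$ that

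$$\mathbb E\langle U^{\otimes j},AU^{\otimes k}\rangle=\mathbf 1_{j=k}\,j!\,\langle A,V^{\otimes j}\rangle+O(\gamma\sqrt n). \tag{A.4}$$

The case $j=0$ is trivial. Otherwise take $f_a(u)=\langle e_a\otimes u^{\otimes(j-1)},Au^{\otimes k}\rangle$. Then $\nabla f=(j-1)P+kG$, where

$$P_{ac}=\langle e_a\otimes e_c\otimes u^{\otimes(j-2)},Au^{\otimes k}\rangle,\qquad G_{ac}=\langle e_a\otimes u^{\otimes(j-1)},A(e_c\otimes u^{\otimes(k-1)})\rangle .$$

Terms with coefficient zero are omitted. On the support of $U$ we have $\|P\|_F\le\|A\|_{\rm op}|u|^{j+k-2}\le C$, so $P$ contributes $O(\sqrt{\gamma n})$. This settles the case $k=0$.

For $k\ge1$, the derivative of $G$ is a sum of $j+k-2$ arrays with three indices. Each can be read as an $n^2\times n$ or $n\times n^2$ matrix with operator norm at most $\|A\|_{\rm op}|u|^{j+k-3}\le Cn^{-1/2}$. Its rank is at most $n$, so its Frobenius norm is at most $C$. The Poincaré inequality, applied entrywise, now gives $\mathbb E\|G-\mathbb EG\|_F^2\le C\gamma$. Hence

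$$\mathbb E\langle\tau,G\rangle=\mathbb E\langle V,G\rangle+O(\gamma\sqrt n).$$

Write $V=\sum_i\lambda_iv_iv_i^\top$ in spectral form. Then $\langle V,G\rangle=\langle u^{\otimes(j-1)},A_Vu^{\otimes(k-1)}\rangle$, where

$$A_V=\sum_i\lambda_i(v_i\otimes\mathrm{Id})^\top A\,(v_i\otimes\mathrm{Id}),\qquad\|A_V\|_{\rm op}\le\operatorname{tr}V\cdot\|A\|_{\rm op}.$$

The induction hypothesis applies to $A_V$. When $j=k$, we also have $\langle A_V,V^{\otimes(j-1)}\rangle=\langle A,V^{\otimes j}\rangle$. This proves (A.4).

The lemma follows by expanding $|b(U)|^2$ and taking $A=L_j^\top L_k$. ∎

Both $I(X;Y)$ and $\mathcal I$ lie in $[0,Cn]$. For $\mathcal I$, take $R=0$ for the lower bound and $V=0$ for the upper bound. We may therefore assume that $\epsilon:=\epsilon_n\le1/4$. Note that $\eta\le\epsilon^6$ and $1\le\Gamma\le\epsilon^{10}\sqrt n$. Applying Lemma 2 to $X'-\mathbb EX'$ and using (A.3) gives

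$$\big|\mathbb E|b(X)|^2-H(\Sigma)\big|\le C\epsilon n. \tag{A.5}$$

### A.2 Lipschitz approximation of the posterior mean

**Lemma 3.** *Let $\Xi$ be a random vector with finite fourth moment. Put $Y_a=a\Xi+Z$ and $q(a)=\mathbb E|\mathbb E[\Xi\mid Y_a]|^2$. For every $\lambda\in(0,1)$ there is a $(2/\lambda)$-Lipschitz map $u$ such that*

$$\mathbb E\big|u(Y_1)-\mathbb E[\Xi\mid Y_1]\big|^2\le4\big(q(1)-(1-\lambda)q(1-\lambda)\big).$$

*Proof.* Let $P_a$ be the law of $Y_a$. The log-likelihood ratio

$$\varphi(y)=\log\frac{dP_1}{dP_0}(y)=\log\mathbb E\,e^{\langle\Xi,y\rangle-|\Xi|^2/2}$$

is convex and at most $|y|^2/2$. Its gradient is $u_0(y)=\mathbb E[\Xi\mid Y_1=y]$. For $s>0$, consider the Moreau envelope

$$\varphi_s(y)=\min_z\Big\{\varphi(z)+\frac{|y-z|^2}{2s}\Big\}=\max_w\Big\{\langle y,w\rangle-\varphi^*(w)-\frac s2|w|^2\Big\}.$$

The maximizer $u_s(y)$ is $(1/s)$-Lipschitz and satisfies $u_s(y)=\nabla\varphi(y-su_s(y))$; see [12]. Set $u=u_{\lambda/2}$. Monotonicity of $\nabla\varphi$ gives $\langle u_0-u,u\rangle\ge0$, and so

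$$|u_0-u|^2\le|u_0|^2-|u|^2. \tag{A.6}$$

Use $u_0$ as a test point in the maximum for $\varphi_{\lambda/2}$, and $u$ as a test point in the maximum for $\varphi_\lambda$. This gives

$$\varphi-\varphi_\lambda\le\tfrac\lambda4\big(|u_0|^2+|u|^2\big). \tag{A.7}$$

For smooth compactly supported $f$, we have $\frac d{da}\mathbb Ef(Y_a)=\mathbb E\langle\nabla f(Y_a),\mathbb E[\Xi\mid Y_a]\rangle$. Since $q$ is nondecreasing, Lemma 6 gives $W_2^2(P_1,P_{1-\lambda})\le\lambda^2q(1)$.

Let $D(a)=D_{\rm KL}(P_a\|P_0)=\frac{a^2}2\mathbb E|\Xi|^2-I_\Xi(a^2\mathrm{Id})$. By Lemma 4, $D'(a)=aq(a)$. We have $\mathbb E\varphi(Y_1)=D(1)$. Also $\mathbb E\varphi(Y_{1-\lambda})\le D(1-\lambda)$, because the difference is $D_{\rm KL}(P_{1-\lambda}\|P_1)$.

Insert an optimal coupling of $P_1$ and $P_{1-\lambda}$ into the minimum that defines $\varphi_\lambda$. We obtain

$$\mathbb E(\varphi-\varphi_\lambda)(Y_1)\ge D(1)-D(1-\lambda)-\tfrac\lambda2q(1)\ge\lambda(1-\lambda)q(1-\lambda)-\tfrac\lambda2q(1).$$

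Together with (A.7), this gives $\mathbb E|u(Y_1)|^2\ge4(1-\lambda)q(1-\lambda)-3q(1)$. Now apply (A.6). ∎

### A.3 The overlap identity

For $t\ge0$ and $R\succeq0$, consider the observations

$$\big(\sqrt t\,b(X)+W,\ \ R^{1/2}X+Z\big),$$

with $(W,Z)$ independent of $(X,X')$. They form a linear Gaussian channel for the vector $(b(X),X)$, with matrix $t\,\mathrm{Id}\oplus R$. Let $I(t,R)$ be its mutual information, and let $\bar x$ and $\bar b$ be the posterior means of $X$ and $b(X)$. Put

$$V(t,R)=\mathbb E\bar x\bar x^\top,\qquad\beta(t,R)=\mathbb E|\bar b|^2,\qquad\chi=\beta+\operatorname{tr}V,\qquad\beta_\infty=\mathbb E|b(X)|^2 .$$

By Lemma 4, $V$ and $\beta$ are continuous and nondecreasing, and $0\le\chi\le Cn$. Moreover, $I$ is jointly concave, with

$$\partial_tI=\tfrac12(\beta_\infty-\beta),\qquad\nabla_RI=\tfrac12(\Sigma-V). \tag{A.8}$$

Set $\Lambda=2+\|\nabla H(\Sigma)\|_{\rm op}\le C$ and $\delta=\epsilon^4$. Define the increment

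$$J(t,R)=\chi(t,R)-\chi(t-\delta,R-\delta\,\mathrm{Id}).$$

**Proposition 2.** *If $\epsilon\le t\le\Lambda$ and $\epsilon\,\mathrm{Id}\preceq R\preceq\Lambda\,\mathrm{Id}$, then*

$$\big|\beta(t,R)-H(V(t,R))\big|\le C\Big(\epsilon n+\sqrt{nJ(t,R)/\epsilon}\Big).$$

*Proof.* The quantity to be bounded is $(\mathbb E|\bar b|^2-\mathbb E|b(\bar x)|^2)+\mathcal D(\bar x)$. We treat the two terms in turn.

*Step 1: $\bar b$ is close to $b(\bar x)$.* By Lemma 4(c), the derivative of $\operatorname{tr}V(t,\cdot)$ in the direction $\mathrm{Id}$ is the expected squared Frobenius norm of the posterior covariance of $X$. Hence there is $\theta\in[0,\delta]$ for which the posterior covariance $\widetilde\Sigma$ at $(t,R-\theta\,\mathrm{Id})$ satisfies $\mathbb E\|\widetilde\Sigma\|_F^2\le Cn/\delta$.

Realize this channel as a degradation of the one at $(t,R)$. Denote its posterior expectation by $\widetilde{\mathbb E}$ and its posterior means by $\tilde x,\tilde b$. Orthogonality of conditional expectations gives

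$$\mathbb E|\bar x-\tilde x|^2+\mathbb E|\bar b-\tilde b|^2=\chi(t,R)-\chi(t,R-\theta\,\mathrm{Id})\le J. \tag{A.9}$$

For any random vector $\zeta$, Cauchy–Schwarz applied to each coordinate of $\zeta$ gives

$$\big|\widetilde{\mathbb E}[(X-\tilde x)\otimes\zeta]\big|^2\le\|\widetilde\Sigma\|_{\rm op}\,\widetilde{\mathbb E}|\zeta|^2 .$$

Apply this to each term of

$$X^{\otimes j}-\tilde x^{\otimes j}=\sum_{i=0}^{j-1}\tilde x^{\otimes i}\otimes(X-\tilde x)\otimes X^{\otimes(j-1-i)} .$$

With (A1) and Jensen's inequality, we obtain

$$|\tilde b-b(\tilde x)|^2\le C\|\widetilde\Sigma\|_{\rm op}\big(1+n^{1-p}\,\widetilde{\mathbb E}|X|^{2p-2}\big).$$

By Cauchy–Schwarz, the expectation of the right side is at most $C\sqrt{n/\delta}\le C\epsilon^2n$. Combining this with (A.2) and (A.9) gives $\|\bar b-b(\bar x)\|_{L^2}\le C(\epsilon\sqrt n+\sqrt J)$. The first term is therefore at most $C(\epsilon n+\sqrt{nJ})$ in absolute value.

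*Step 2: $\bar x$ is close to a Poincaré vector.* Apply Lemma 3 to $\Xi=(\sqrt t\,b(X),R^{1/2}X)$ with $\lambda=\delta/(2\Lambda)$. Amplitude $1-\lambda$ corresponds to the parameters $((1-\lambda)^2t,(1-\lambda)^2R)$, which dominate $(t-\delta,R-\delta\,\mathrm{Id})$. Hence $q(1)-q(1-\lambda)\le\Lambda J$. Also $q(1)\le Cn$.

Let $f$ be the second block of the resulting map $u$, multiplied by $R^{-1/2}$. It is $C\epsilon^{-9/2}$-Lipschitz, and

$$\big\|f(\Xi+(W,Z))-\bar x\big\|_{L^2}\le C\sqrt{(J+\delta n)/\epsilon}.$$

Let $\Pi$ be the projection onto the ball of radius $\kappa\sqrt n$, and set

$$\Xi'=(\sqrt t\,b(X'),R^{1/2}X'),\qquad U=\Pi f(\Xi'+(W,Z)).$$

By (A.2), $\|\Xi-\Xi'\|_{L^2}\le C\eta\sqrt n$. The posterior mean of $X'$ lies in the ball and is within $\eta\sqrt n$ of $\bar x$ in $L^2$. Since $\Pi$ is a contraction,

$$\|U-\bar x\|_{L^2}\le C\sqrt{(J+\delta n)/\epsilon}+C\epsilon^{-9/2}\eta\sqrt n\le C\big(\sqrt{J/\epsilon}+\epsilon\sqrt n\big).$$

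The same bound holds for $U-\mathbb EU$, because $\bar x$ is centered.

The map $b\circ\Pi$ is $C$-Lipschitz and $X'=\Pi X'$. So $U$ is a $C\epsilon^{-9/2}$-Lipschitz function of $(X',W,Z)$, and Lemma 5 gives $U\in\mathsf{PI}(C\Gamma\epsilon^{-9})$. By Lemma 2,

$$|\mathcal D(U-\mathbb EU)|\le C\Gamma\epsilon^{-9}\sqrt n\le C\epsilon n .$$

Finally, (A.3) gives $|\mathcal D(\bar x)|\le C(\epsilon n+\sqrt{nJ/\epsilon})$. ∎

### A.4 Interpolation

Let $k_{\max}=\lceil\epsilon^{-3}\rceil$ and $a_k=\epsilon+k\delta$ for $0\le k\le k_{\max}$. Then $\epsilon\le a_k\le3\epsilon$.

**Lower bound on $I(X;Y)$.** The increments $J(1+a_k,a_k\mathrm{Id})$ telescope over $1\le k\le k_{\max}$. One of them is therefore at most $C\epsilon^3n$. Let $\beta_0$ and $V_0$ be the values of $\beta$ and $V$ at that point. Proposition 2 gives $|\beta_0-H(V_0)|\le C\epsilon n$.

By concavity and (A.8), every $R\succeq0$ satisfies

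$$\begin{aligned}I_X(R)=I(0,R)&\le I(1+a_k,a_k\mathrm{Id})-\tfrac{1+a_k}2(\beta_\infty-\beta_0)+\tfrac12\langle R-a_k\mathrm{Id},\Sigma-V_0\rangle\\&\le I(X;Y)-\tfrac12(\beta_\infty-\beta_0)+\tfrac12\langle R,\Sigma-V_0\rangle+C\epsilon n .\end{aligned}$$

With (A.5), this gives $\mathcal I\le\sup_R\Phi(V_0,R)\le I(X;Y)+C\epsilon n$.

**Upper bound on $I(X;Y)$.** Let $V_\star$ be a minimizer in (3), and define

$$G(t,R)=\int_0^1\nabla H\big((1-\theta)V_\star+\theta V(t,R)\big)\,d\theta .$$

By (A.1), $G$ is continuous and nondecreasing, with $0\preceq G\preceq(\Lambda-2)\mathrm{Id}$. By construction,

$$\langle G(t,R),V(t,R)-V_\star\rangle=H(V(t,R))-H(V_\star). \tag{A.10}$$

For $s\in[0,1]$, put $t_k(s)=1+a_k-s$ and consider the equation

$$R_k(s)=a_k\mathrm{Id}+\int_0^sG(t_k(r),R_k(r))\,dr .$$

Its Picard iterates, started from the constant path $a_k\mathrm{Id}$, increase in the Loewner order and are bounded by $\Lambda\,\mathrm{Id}$. By dominated convergence, their limit $R_k$ is a solution, and hence is $C^1$. Induction over the iterates also gives $R_k(s)\succeq R_{k-1}(s)+\delta\,\mathrm{Id}$. It follows that

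$$J(t_k(s),R_k(s))\le\chi(t_k(s),R_k(s))-\chi(t_{k-1}(s),R_{k-1}(s)).$$

The right side telescopes in $k$. So some $k\ge1$ satisfies $\int_0^1J(t_k,R_k)\,ds\le C\epsilon^3n$. Along this path, Proposition 2 and Jensen's inequality give

$$\int_0^1|\beta-H(V)|\,ds\le C\epsilon n .$$

By (A.8) and (A.10),

$$\frac d{ds}I(t_k,R_k)=-\tfrac12\big(\beta_\infty-H(V_\star)\big)+\tfrac12\langle R_k',\Sigma-V_\star\rangle+\tfrac12\big(\beta-H(V)\big).$$

At the endpoints, $I(X;Y)\le I(1+a_k,a_k\mathrm{Id})$ and $I(a_k,R_k(1))\le I_X(R_k(1))+C\epsilon n$. Integrating over $[0,1]$ and using (A.5), we conclude that

$$I(X;Y)\le\Phi(V_\star,R_k(1))+C\epsilon n\le\mathcal I+C\epsilon n .$$

This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 3(a)

Condition (6) and Cauchy–Schwarz give $\|\mathcal T(xy^\top)\|_{\rm op}\le\frac\nu n|x||y|$. By the singular value decomposition and duality,

$$\|\mathcal T(A)\|_{\rm op}\le\frac\nu n\|A\|_1,\qquad\|\mathcal T(A)\|_1\le\nu\|A\|_1,\qquad\Big\|\sum_ky_kB_k\Big\|_F^2\le\frac\nu n|y|^2. \tag{B.1}$$

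Taking $A=F$ shows that $\rho\le\nu$ and $\|F\|_F^2\ge n\rho^2/\nu^2$.

Put $\theta=(\sqrt\rho-1)^2$, $D=\theta F-\mathcal T(\mathrm{Id})$ and $S_X=\sum_kb_k(X)B_k$. Then $\widehat Y=D+S_X+\sum_kW_kB_k$. Define

$$\ell(A)=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+A+\mathcal T(Z)\big).$$

Apply Theorem 4 conditionally on $X$, with $\sigma^2\le\nu$ and $v^2\le\nu/n$. It gives

$$\hat u^\top S_X\hat u\ge\lambda_{\max}(\widehat Y)-\lambda_{\max}(\widehat Y-S_X)=\ell(D+S_X)-\ell(D)+o_P(1). \tag{B.2}$$

**The edge without the signal.** Take $Z=\mathrm{Id}-(1-\rho^{-1/2})F$. Then $Z^{-1}\preceq\mathrm{Id}+(\sqrt\rho-1)F$ and $\mathcal T(Z)=\mathcal T(\mathrm{Id})-(\rho-\sqrt\rho)F$. Hence $Z^{-1}+D+\mathcal T(Z)\preceq\mathrm{Id}$, and $\ell(D)\le1$.

**The edge with the signal.** Let $Q=Q_1$ be the largest fixed point of (7), whose definition does not involve the prior. Put $R=\mathcal T(Q)=Q(\mathrm{Id}-Q)^{-1}$. The image of $(1-\rho^{-1})F$ under (7) dominates $(1-\rho^{-1})F$. So all iterates started at $\mathrm{Id}$ dominate this matrix, and $Q\succeq(1-\rho^{-1})F$. Therefore

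$$n\ge\operatorname{tr}Q\ge\langle Q,F\rangle\ge n\rho(\rho-1)/\nu^2. \tag{B.3}$$

Let $P_0=Q-Q^2$ and $P=P_0+QXX^\top Q$, so that $\mathbb EP=Q$. For every $Z\succ0$,

$$\langle P,Z^{-1}\rangle+\langle\mathcal T(P),Z\rangle\ge\|Z^{-1/2}P_0^{1/2}\|_F^2+\|Z^{1/2}\mathcal T(P)^{1/2}\|_F^2\ge2\operatorname{tr}\big(P_0^{1/2}\mathcal T(P)^{1/2}\big).$$

We have $P_0^{1/2}R^{1/2}=Q$. The Powers–Størmer inequality [23] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ for $A,B\succeq0$. Testing the definition of $\ell$ against $P$ therefore gives

$$\ell(D+S_X)\operatorname{tr}P\ge\langle P,D+S_X\rangle+2\operatorname{tr}Q-2\sqrt n\,\|\mathcal T(P)-R\|_1^{1/2}. \tag{B.4}$$

We now estimate the random terms in (B.4). The functions $|Qx|^2$, $x^\top QDQx$ and $\langle b(Qx),b(x)\rangle$ have gradients of size $O(\sqrt n)$ on the ball of radius $\kappa\sqrt n$. Their variances at $X'$ are thus $O(\Gamma n)=o(n^2)$. Replacing $X'$ by $X$ changes them by $O(\eta n)$ in $L^1$. So each of them, evaluated at $X$, is within $o_P(n)$ of its mean.

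To find the mean of the third function, apply (A.5) to the two maps $b(x)\pm b(Qx)$ and subtract. This gives

$$2\,\mathbb E\langle b(QX),b(X)\rangle=\sum_k\langle B_k,QB_kQ\rangle+o(n)=\langle Q,R\rangle+o(n).$$

We also have $\langle QXX^\top Q,S_X\rangle=2\langle b(QX),b(X)\rangle$, while $\langle P_0,S_X\rangle=O_P(\sqrt n)$ by (B.1). Thus

$$\operatorname{tr}P=\operatorname{tr}Q+o_P(n),\qquad\langle P,D+S_X\rangle=\theta\langle Q,F\rangle-\operatorname{tr}R+\langle Q,R\rangle+o_P(n).$$

For the last term in (B.4), note that the Gram matrix of the $B_k$ has norm at most $\nu/n$. Hence

$$\sum_c\|\mathcal T(e_cy^\top)\|_F^2=\sum_{k,l}\langle B_k,B_l\rangle\langle B_ky,B_ly\rangle\le\frac\nu n\,y^\top\mathcal T(\mathrm{Id})y\le\frac{\nu^2}n|y|^2 .$$

So the derivative of $x\mapsto\mathcal T(Qxx^\top Q)$ has Frobenius norm at most $C$ on the ball. By the Poincaré inequality, this matrix at $X'$ deviates from its mean by $O_P(\sqrt\Gamma)$ in Frobenius norm, and hence by $O_P(\sqrt{\Gamma n})$ in trace norm. By (B.1), replacing $X'$ by $X$ costs $O(\eta n)$ in expected trace norm. Therefore $\|\mathcal T(P)-R\|_1=o_P(n)$.

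Since $\operatorname{tr}R-\langle Q,R\rangle=\operatorname{tr}Q$, inequalities (B.3) and (B.4) now yield

$$\ell(D+S_X)\ge1+\frac{\theta\langle Q,F\rangle}{\operatorname{tr}Q}-o_P(1)\ge1+\frac{\theta\rho(\rho-1)}{\nu^2}-o_P(1).$$

**Conclusion.** Insert the two edge bounds into (B.2), and use $\langle b(\sqrt n\,\hat u),b(X)\rangle=\frac n2\hat u^\top S_X\hat u$. This proves the stated inequality.

We have $|b(\sqrt n\,\hat u)|^2\le Cn$. The normalized inner product is therefore bounded in $L^2$, and the inequality also holds in expectation. Expanding the squared error shows that $a\,b(\sqrt n\,\hat u)$ achieves weak recovery for every sufficiently small constant $a>0$. ∎

## Appendix C. Useful results

**Lemma 4** ([22, 25]). *Let $\Xi$ have finite fourth moment.*

(a) *The function $I_\Xi$ is concave and continuously differentiable on the positive semidefinite cone, with gradient $\frac12M_\Xi$.*

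(b) *If $S'\preceq S$, the observation at $S'$ can be generated from the observation at $S$ and independent noise. In particular, $M_\Xi(S)\preceq M_\Xi(S')$.*

(c) *At $S\succ0$, the derivative of $M_\Xi$ in direction $A$ is $-\mathbb E[\widetilde\Sigma A\widetilde\Sigma]$, where $\widetilde\Sigma$ is the posterior covariance of $\Xi$.*

**Lemma 5** ([4, Chapter 4]). *A standard Gaussian vector is in $\mathsf{PI}(1)$, and independent vectors in $\mathsf{PI}(\gamma)$ are jointly in $\mathsf{PI}(\gamma)$. If $U\in\mathsf{PI}(\gamma)$ and $f$ is $L$-Lipschitz, then $f(U)\in\mathsf{PI}(L^2\gamma)$. If $f$ is also real-valued, then $\|f(U)-\mathbb Ef(U)\|_{L^q}\le C_qL\sqrt\gamma$.*

**Lemma 6** ([1, Theorem 8.3.1]). *Let $(P_a)$ be a weakly continuous curve of probability measures with finite second moments that solves $\partial_aP_a+\operatorname{div}(w_aP_a)=0$ in the sense of distributions. Then the quadratic Wasserstein distance satisfies $W_2(P_{a_0},P_{a_1})\le\int_{a_0}^{a_1}\|w_a\|_{L^2(P_a)}\,da$.*

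The next statement combines the two-sided Gaussian bound of [5] with Lehner's formula [17] for the edge of the associated free operator.

**Theorem 4** ([5, 17]). *Let $A,B_1,\dots,B_K$ be symmetric $n\times n$ matrices, and let $W$ be standard Gaussian. Put $\sigma^2=\|\sum_kB_k^2\|_{\rm op}$ and $v^2=\sup_{\|M\|_F=1}\sum_k\langle B_k,M\rangle^2$. There is a universal constant $C_0$ such that, for every $t\ge0$, with probability at least $1-e^{-t^2}$,*

$$\Big|\lambda_{\max}\Big(A+\sum_kW_kB_k\Big)-\inf_{Z\succ0}\lambda_{\max}\Big(Z^{-1}+A+\sum_kB_kZB_k\Big)\Big|\le C_0\big(\sqrt{v\sigma}\,(\log n)^{3/4}+vt\big).$$

*Proof of Lemma 1.* (a) If $X\in\mathsf{PI}(\Gamma)$ is centered, then $\mathbb E|X|^2\le\Gamma n$. Let $X'$ be its projection onto a ball of radius $\kappa\sqrt n\ge\mathbb E|X|$. Then $X'\in\mathsf{PI}(\Gamma)$ and $|X-X'|\le(|X|-\mathbb E|X|)_+$. By Lemma 5, we may take $\eta=O(\sqrt{\Gamma/n})$.

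(b) Fix $\zeta\in(0,1)$. Each block law is the image of a Gaussian under a measurable map, and this map is within $\zeta$ in $L^{4p}$ of a Lipschitz map. Replacing every block in this way gives a vector $\omega'\in\mathsf{PI}(\Gamma_\zeta)$, with $\Gamma_\zeta$ independent of $n$. Minkowski's inequality, applied to the sum of squared block errors, gives $\|\omega-\omega'\|_{L^{4p}}=O(\zeta\sqrt n)$.

Thus $g(\omega')-\mathbb Eg(\omega)$ has Poincaré constant $O(\Gamma_\zeta)$ and is within $O(\zeta\sqrt n)$ of $X$ in $L^{4p}$. Its second moment is $O(n)$ uniformly in $\zeta$, because $\mathbb E|X|^2\le\mathbb E|g(\omega)-g(\mathbb E\omega)|^2=O(n)$. Projecting it as in (a) gives (A2) with fixed $\kappa$ and $\eta=O(\zeta+\sqrt{\Gamma_\zeta/n})$. Letting $\zeta\to0$ slowly with $n$ gives $\epsilon_n\to0$. ∎
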